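# Provably stable checkpointing of thermal and shallow quantum dynamics via information geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Checkpointing simulates a long quantum process by refitting a classical description of the state after every step. Each refit can amplify earlier errors, and Sbahi et al. left the rate of this buildup open, expecting it to be exponential. We show that exponential buildup is avoidable for two families of lattice states, provided the exact trajectory stays within a sufficiently small inverse-polynomial trace distance of the family. No mixing assumption is made.

The first family consists of Gibbs states at any fixed positive temperature, with interactions that decay exponentially in the volume of their supporting cube. Minimizing relative entropy over a bounded convex set of Hamiltonians gives an error bound that grows as the square root of the number of steps, for arbitrary channels. In one dimension this yields a polynomial-time classical simulation of nearest-neighbor circuits of any depth, noisy or not, that stay near the family.

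The second family consists of pure states prepared by depth-$d$ circuits on a lattice of any fixed dimension. Here the same rule, with no bound on the couplings, is exponentially unstable. A rough fit followed by one natural gradient step is stable. It gives a classical algorithm that compresses any nearest-neighbor circuit staying near the family into a preparation circuit of depth $O(d)$ with resets. The running time is polynomial for constant $d$ and quasi-polynomial for polylogarithmic $d$.

## I. Introduction

A quantum computation can be easy to simulate because its gates are simple, or because the states that it visits are simple. Results of the second kind identify what a quantum speedup needs. Jozsa and Linden [1] showed that a computation can be simulated classically if its states factor into small blocks. Vidal [2] showed the same for pure states of low Schmidt rank.

The underlying algorithm is to apply one step, replace the result by a nearby member of a model family, and repeat. It has also been proposed for quantum devices, as a way to stop circuit depth from growing with simulated time [3, 4]. Sbahi et al. [5] formulated it for mixed states and general channels, with a relative entropy loss, and called it checkpointing or QVARTZ. They singled out the rate of error buildup as a major open question. They expected that rate to be exponential even when the model contains the whole trajectory.

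The final error is at most the sum of the fitting errors, and recent analyses give bounds in terms of such per-step errors [6, 7]. The difficulty is to show that the fitting errors stay small. We know only that the *exact* state is within $\delta$ of the model. If the simulated state has error $\epsilon_k$, it may be $\epsilon_k+\delta$ from the model, so the best fit guarantees only
$$\epsilon_{k+1}\le 2\epsilon_k+\delta .$$
For this reason the approximate version of the theorem in [1] requires $\delta$ to be exponentially small in the number of steps. Iterating a learning algorithm for Gibbs states [8] or for shallow-circuit states [9, 10] meets the same obstacle.

In this work we remove the obstacle for both of those families, on lattices. An inverse-polynomial $\delta$ suffices, and the nearby model states need not be known. The steps may be unitary or dissipative, and the process may retain information forever.

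Both proofs rest on one principle. Channels contract the monotone metrics of quantum information geometry. A fit that acts as an orthogonal projection in such a metric does not expand errors either. Being such a projection to first order is the geometric content of Fisher efficiency, which [5] studied for a single fit.

## II. Overview of contributions

### A. Thermal trajectories

The first algorithm is the rule of [5], trained over a convex set $\mathcal K_r$ of Hamiltonians defined in Section III. We write $\rho_K=e^{-K}/\operatorname{tr}e^{-K}$.

> **Algorithm 1** (thermal checkpointing)
>
> Set $\rho_0=\sigma_0$. For $k=1,\dots,T$:
> 1. Let $\tau=\mathcal V_k(\rho_{k-1})$.
> 2. Find $K\in\mathcal K_r$ whose loss $\mathcal L(K)=\operatorname{tr}\tau K+\log\operatorname{tr}e^{-K}$ is within $\xi$ of the minimum over $\mathcal K_r$.
> 3. Set $\rho_k=\rho_K$.

The loss equals $D(\tau\|\rho_K)$ up to a constant. Theorem 1 shows that this rule is stable at every fixed positive temperature. Theorem 3 turns it into a classical algorithm for chains, which is a mixed-state counterpart of Vidal's theorem.

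Projecting dynamics onto Gibbs states is an old idea [11], and related closures are used numerically [12]. Tracking a relative entropy in time goes back at least to Yau [13]. Boyen and Koller [14] used it to control repeated projections of classical processes that mix. Our projection step is the standard Pythagorean inequality [15]. The new step handles the approximate hypothesis. Relative entropy is sensitive to rare events, while a trace-distance bound says nothing about them, so we must show that checkpoints never give such events much weight.

### B. Shallow trajectories

At zero temperature rare events do gain weight. Proposition 4 confirms the exponential buildup expected in [5] when the couplings are unbounded. We therefore use a different rule, whose details are in Appendix C.

> **Algorithm 2** (shallow checkpointing)
>
> Set $\rho_0=|0^n\rangle\langle0^n|$. For $k=1,\dots,T$:
> 1. Let $\tau=\mathcal V_k(\rho_{k-1})$.
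> 2. From the marginals of $\tau$, build a shallow circuit with resets whose output $\hat\rho$ roughly approximates $\tau$.
> 3. Over sums $G$ of small local Hermitian terms, minimize $\operatorname{Var}_{\hat\rho}(G)-\operatorname{tr}[(\tau-\hat\rho)G]$.
> 4. Set $\rho_k=\hat\rho+\{G-\operatorname{tr}\hat\rho G,\ \hat\rho\}$.

Step 2 is the reconstruction of Landau and Liu [9]; see also [10]. Its guarantee loses a factor of order $n$. Steps 3 and 4 recover that factor, in the manner of Le Cam's one-step estimator [16]. Theorem 5 gives the resulting simulation in any fixed dimension.

Hastings [17] controlled error buildup for gapped adiabatic evolution in one dimension by projecting with the known Hamiltonian. Here no such Hamiltonian is given.

## III. Background

### A. Processes

There are $n$ qubits on a cubic lattice of fixed dimension $\nu$, with the $\ell_\infty$ distance. We write $X^{+t}$ for the set of sites within distance $t$ of $X$.

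A *process* is a sequence of channels $\mathcal V_1,\dots,\mathcal V_T$, with trajectory $\sigma_k=\mathcal V_k(\sigma_{k-1})$. It is a *nearest-neighbor circuit* if each $\mathcal V_k$ is a given product of channels on disjoint single sites and neighboring pairs. Numerical computations are carried out to polynomially many bits.

### B. Model families

Fix $J\ge1$ and $0<\lambda\le1$. Let $\mathcal K$ be the set of Hamiltonians $K=\sum_SK_S$, where $S$ ranges over cubes, $K_S$ is Hermitian and acts on $S$, and
$$\max_i\sum_{S\ni i}\|K_S\|\,e^{\lambda|S|}\le J .\tag{1}$$
The inverse temperature is absorbed into $J$. Let $\mathcal K_r$ be the convex subset with $K_S=0$ for $|S|>r$.

For suitable $J$ and $\lambda$, condition (1) covers every bounded finite-range interaction and, when $\nu=1$, every exponentially decaying one. It thus covers the Quantum Hamiltonian-Based Models of [5] that have a constant-depth local circuit and a bounded finite-range energy function.

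Let $\mathcal S_d$ be the set of states $W|0^n\rangle$, where $W$ is a unitary nearest-neighbor circuit of depth $d\ge1$.

### C. Distances

We use the following standard facts [18].

- The relative entropy $D$ decreases under channels, and $\|\rho-\sigma\|_1^2\le2D(\rho\|\sigma)$.
- The Powers–Størmer inequality states that $\|\sqrt\rho-\sqrt\sigma\|_2^2\le\|\rho-\sigma\|_1$.
- The purified distance $P$ is a metric that decreases under channels, and $\|\rho-\sigma\|_1\le2P(\rho,\sigma)$. For pure $\psi$, $P(\rho,\psi)^2=1-\langle\psi|\rho|\psi\rangle$.

## IV. Stable checkpointing of thermal trajectories

### A. Error buildup

**Theorem 1.** *There is a constant $C=C(\nu,J,\lambda)$ with the following property. Consider any process with $\sigma_0=\rho_{K_0}$, where $K_0\in\mathcal K_r$. Suppose that for each $k\ge1$ some $K_k\in\mathcal K$ satisfies $\|\sigma_k-\rho_{K_k}\|_1\le\delta$, where $0<\delta\le1/2$. Put*
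$$\Delta=Cn\left(\delta^{\lambda/(10J)}+\sqrt\xi+e^{-\lambda r}\right).$$
*If $T\Delta\le(2n)^{-C}$, then every run of Algorithm 1 satisfies*
$$\|\rho_k-\sigma_k\|_1\le\delta+\sqrt{2k\Delta}\qquad(k\le T).$$

The three terms in $\Delta$ account for model mismatch, imperfect training and truncation of the range. The channels need not be local, and the temperature may lie below a phase transition. The proof is in Appendix A.

### B. Applications

In the next two statements, $\varepsilon\in(0,1)$ and $\sigma_0=\rho_{K_0}$ for a given $K_0\in\mathcal K$ with terms of bounded size. We call the trajectory *thermal to accuracy $\varepsilon$* if each $\sigma_k$ is within trace norm $(\varepsilon/(2nT))^{C'}$ of some $\rho_{K_k}$ with $K_k\in\mathcal K$. Here $C'=C'(\nu,J,\lambda)$ is a sufficiently large constant. We take $r=O(\log(2nT/\varepsilon))$.

**Corollary 2.** *Suppose the trajectory is thermal to accuracy $\varepsilon$, and a device can prepare $\rho_K$ for every $K\in\mathcal K_r$. Then $\operatorname{poly}(n,T,1/\varepsilon)$ experiments and classical time suffice to find, with probability at least $2/3$, a Hamiltonian $K$ with $\|\rho_K-\sigma_T\|_1\le\varepsilon$. Each experiment prepares one Gibbs state, applies at most one $\mathcal V_k$, and measures single qubits. The channels may be unknown.*

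The depth of an experiment therefore depends on $T$ only through the Gibbs states that must be prepared. This is the behavior sought in [5]. On a chain the device is unnecessary.

**Theorem 3.** *Let $\nu=1$, and fix any $J$ and $\lambda$. Suppose the trajectory of a nearest-neighbor circuit is thermal to accuracy $\varepsilon$. Then a deterministic classical algorithm computes, in time $\operatorname{poly}(n,T,1/\varepsilon)$, a density operator in matrix product form that is within trace norm $\varepsilon$ of $\sigma_T$. In particular, the output distribution can be sampled classically to error $\varepsilon$.*

Both statements are proved in Appendix B.

## V. Stable checkpointing of shallow trajectories

### A. Motivation

Some restriction like the bound $J$ is needed in Algorithm 1. Without it, we interpret the minimizer as the limit of a minimizing sequence of Gibbs states.

**Proposition 4.** *Let $r\ge1$ and $0<\delta\le1/4$. There is a nearest-neighbor circuit on a chain of $r+1$ qubits, with a product initial state, whose states all lie within trace norm $\delta$ of $|0\cdots0\rangle$. On this circuit, Algorithm 1 with exact training over all Hamiltonians whose terms act on $r$ consecutive sites has error at least $1/2$ after $O(r\log(1/\delta))$ steps.*

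*Proof.* Start from $|0\cdots0\rangle$ with the first bit flipped with probability $\delta/2$. In each round, apply a CNOT on sites 1 and 2, alternating its direction and starting with site 1 as control. Then swap the content of site 2 out to site $r+1$ and back. All gates fix $|0\cdots0\rangle$, which proves the first claim.

While the two active bits lie in one interval of length $r$, the state $\tau$ is a limit of model states and the fit is exact. When they occupy the two ends, $\tau$ has the same length-$r$ marginals as the product $\pi$ of its one-site marginals. Then $D(\tau\|\rho_K)=D(\tau\|\pi)+D(\pi\|\rho_K)$, so the fit returns $\pi$.

The two bits are thus independent before every CNOT, and the gate multiplies their values of $\langle Z\rangle$. After $j$ rounds one of them has $\langle Z\rangle=(1-\delta)^{F_{j+1}}$, where $F_j$ is the $j$th Fibonacci number. The true value is at least $1-\delta$. The two differ by more than $1/2$ once $F_{j+1}\ge2/\delta$. ∎

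### B. Stability from one natural gradient step

The Bures–Helstrom information of the normalized family $e^G\hat\rho e^G$ at $G=0$ is four times the variance of $G$. Step 3 of Algorithm 2 is therefore a natural gradient step with a trust region.

The error of the rough fit is a sum of local excitations, up to terms of second order. The step can thus remove that error while projecting the inherited error orthogonally.

**Theorem 5.** *Fix $\nu$ and let $\varepsilon\in(0,1)$. Consider a nearest-neighbor circuit with $T$ layers, started from $|0^n\rangle$. Suppose each $\sigma_k$ is within trace norm*
$$\delta=10^{-13}\,\varepsilon^2n^{-10}T^{-6}$$
*of some state in $\mathcal S_d$. Then a deterministic classical algorithm, running in time $(2ndT/\varepsilon)^{O(d^{\nu+1})}$, outputs a circuit that prepares $\sigma_T$ to trace-norm error $\varepsilon$. This circuit consists of $2^{\nu+1}d$ layers of nearest-neighbor unitaries and $2^\nu$ layers of single-qubit resets. Observables on $O(1)$ qubits can be evaluated classically within the same time bound.*

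The proof is in Appendix C. The tolerance $\delta$ does not depend on $d$. The theorem thus remains meaningful at polylogarithmic depth, a common circuit definition of the trivial phase, where it gives quasi-polynomial time.

## VI. Discussion & Outlook

For the relative entropy rule over local Gibbs states, the question of [5] has two answers. The buildup can be exponential when the couplings are unbounded. At any fixed positive temperature it obeys a square-root bound, once the model mismatch and the training error are polynomially small. For pure shallow states a modified rule restores stability.

Theorems 3 and 5 also give necessary conditions for quantum advantage. A circuit on a chain whose output is classically hard to sample must at some time leave every fixed thermal family by an inverse-polynomial amount. A lattice circuit that decides a classically hard problem must likewise leave the constant-depth states. Theorem 5 makes no such claim for sampling.

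Three limitations remain. First, the polynomial exponents are large, and in the thermal case they depend on $J$ and $\lambda$. Second, Theorem 1 trains over a convex family of Hamiltonians, so it does not cover training over the non-convex diagonal ansatz of [5]. Third, we do not cover mixed states with arbitrarily small local eigenvalues. In particular, we do not know whether finite Markov length at all times suffices for polynomial-time simulation of a chain.

## Appendix A: Proof of Theorem 1

For an operator with a given decomposition $O=\sum_XO_X$ over supports, put $\|O\|_\mu=\sum_X\|O_X\|e^{\mu|X|}$. Subscripts involving $\mu$ or $\lambda$ refer to this norm, and all other subscripts to Schatten norms.

Every $K\in\mathcal K$ has $\|K\|\le\|K\|_\lambda\le nJ$. Hence $\rho_K\ge e^{-M}$ with $M=3nJ$. Set $\alpha=\lambda/(4J)\le1/4$.

### 1. Change of measure

We begin with a standard estimate on imaginary-time evolution [19].

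**Lemma A.1.** *If $K\in\mathcal K$, $0\le\mu'<\mu\le\lambda$ and $|t|\le(\mu-\mu')/(4J)$, then $\|e^{tK}Oe^{-tK}\|_{\mu'}\le2\|O\|_\mu$.*

*Proof.* Only terms $K_S$ that meet $X$ contribute to $[K,O_X]$. For $0\le\mu''\le\lambda$ and $u>0$, condition (1) gives
$$\|[K,O]\|_{\mu''}\le2J\sum_X|X|e^{\mu''|X|}\|O_X\|\le\frac{2J}{eu}\|O\|_{\mu''+u}.$$
Apply this $m$ times with $u=(\mu-\mu')/m$, and use $m^m\le e^mm!$. The $m$-fold commutator has $\mu'$-norm at most $m!\,(2J/(\mu-\mu'))^m\|O\|_\mu$. Summing the exponential series proves the claim. ∎

The next lemma shows that an event which is rare for one Gibbs state stays rare for a nearby one.

**Lemma A.2.** *Let $K\in\mathcal K$, let $X$ be Hermitian, and put $x=\min_{c\in\mathbb R}\|X-c\|$. For every $0\le E\le1$,*
$$\operatorname{tr}\rho_{K+X}E\le\exp\!\Big(\sqrt{x\|X\|_\lambda}\Big)\,(\operatorname{tr}\rho_KE)^\alpha .$$

*Proof.* Write $\sigma=\rho_K$, $\rho=\rho_{K+X}$ and $a=\alpha/2$. Let $X_0=X-c$ attain the minimum, so that $x$ and $|c|$ are at most $\|X\|_\lambda$.

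The function $F(z)=e^{zK}X_0e^{-zK}$ has norm $x$ on the line $\operatorname{Re}z=0$. By Lemma A.1, it has norm at most $3\|X\|_\lambda$ on the line $\operatorname{Re}z=\alpha$. The three-lines theorem gives
$$\|F(t)\|\le y:=\sqrt{3x\|X\|_\lambda}\qquad(0\le t\le a).$$
The operator $B(t)=e^{tK}e^{-t(K+X_0)}$ solves $B'=-FB$, so $\|B(a)\|\le e^{ay}$. The partition functions of $K$ and $K+X_0$ differ by a factor of at most $e^x$. Thus $L:=\|\sigma^{-a}\rho^a\|$ satisfies
$$L^2\le e^{\alpha(x+y)}\le\exp\sqrt{x\|X\|_\lambda}.$$

Hölder's inequality with exponents $1/a$, $\infty$ and $1/(1/2-a)$ gives
$$\sqrt{\operatorname{tr}\rho E}=\big\|E^{1/2}\sigma^a\cdot\sigma^{-a}\rho^a\cdot\rho^{1/2-a}\big\|_2\le L\,\|E^{1/2}\sigma^a\|_{1/a}.$$
The Araki–Lieb–Thirring inequality [20] states that $\operatorname{tr}(BAB)^q\le\operatorname{tr}B^qA^qB^q$ for $A,B\ge0$ and $q\ge1$. With $q=1/\alpha$ it gives
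$$\|E^{1/2}\sigma^a\|_{1/a}^{1/a}=\operatorname{tr}(\sigma^aE\sigma^a)^{1/\alpha}\le\operatorname{tr}\sigma E^{1/\alpha}\le\operatorname{tr}\sigma E .$$
Combining the last three displays proves the lemma. ∎

### 2. Nearby states have nearby Hamiltonians

**Lemma A.3.** *If two states satisfy $\rho,\sigma\ge e^{-M'}$, then $\operatorname{tr}\rho(\log\rho-\log\sigma)^2\le(M'+2)^2\|\rho-\sigma\|_1$.*

*Proof.* Let $(p_i,u_i)$ and $(q_j,v_j)$ be the eigenpairs of $\rho$ and $\sigma$. The left side equals $\sum_{ij}|\langle u_i|v_j\rangle|^2p_i\log^2(p_i/q_j)$. The inequality $|t|\le(2+|t|)\,|1-e^{-t/2}|$ gives
$$p_i\log^2(p_i/q_j)\le(M'+2)^2(\sqrt{p_i}-\sqrt{q_j})^2.$$
The sum is therefore at most $(M'+2)^2\|\sqrt\rho-\sqrt\sigma\|_2^2$. Now apply Powers–Størmer. ∎

For finite-range interactions, the next statement follows from the strong convexity theorem of [8]. We give a direct proof that allows tails.

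**Lemma A.4.** *There is a constant $C_1(\nu,J,\lambda)$ such that, for $K,K'\in\mathcal K$,*
$$\|\rho_K-\rho_{K'}\|_1\le(2n)^{-C_1}\quad\Longrightarrow\quad\min_c\|K'-K-c\|\le\frac1{2nJ}.$$

*Proof.* Let $\theta=\|\rho_K-\rho_{K'}\|_1$ and $X=\log\rho_K-\log\rho_{K'}$. Then $X$ equals $K'-K$ up to a constant, and $\|X\|\le M$. By Lemma A.3, the operator $E=X^2/(M+2)^2$ has $\operatorname{tr}\rho_KE\le\theta$.

Let $s$ be the least positive integer with $8Je^{-\lambda s^\nu}\le1/(4n^2J)$. Fix a site $i$ and put $B=\{i\}^{+s}$, so that $|B|=O(\log2n)$. For a Pauli string $Q$ on $B$, we have $\|QKQ-K\|_\lambda\le2J|B|$. Lemma A.2 then gives
$$\operatorname{tr}Q\rho_KQE\le e^{2J|B|}\theta^\alpha .$$
The average of $Q\rho_KQ$ over $Q$ is $2^{-|B|}1_B\otimes(\rho_K)_{B^c}$.

Define the unital completely positive map
$$\Phi(O)=\operatorname{tr}_{B^c}\!\big[(1_B\otimes(\rho_K)_{B^c})\,O\big]\otimes1_{B^c}.$$
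The Kadison–Schwarz inequality $\Phi(X)^2\le\Phi(X^2)$ and the averaged bound give
$$\|\Phi(X)\|^2\le2^{|B|}(M+2)^2e^{2J|B|}\theta^\alpha .$$
For large enough $C_1$, this implies $2\|\Phi(X)\|\le1/(4n^2J)$.

Let $\mathbb E_i$ be the normalized partial trace on site $i$, followed by tensoring with the identity. It commutes with $\Phi$. Only cubes containing $i$ contribute to $(1-\mathbb E_i)X$. Terms inside $B$ are fixed by $\Phi$, and the remaining cubes have volume above $s^\nu$. Hence
$$\|(1-\mathbb E_i)X\|\le2\|\Phi(X)\|+8Je^{-\lambda s^\nu}\le\frac1{2n^2J}.$$
The lemma follows from the telescoping identity $X-2^{-n}\operatorname{tr}X=\sum_i\mathbb E_1\cdots\mathbb E_{i-1}(1-\mathbb E_i)X$. ∎

### 3. The recursion

Let $\pi_k=\rho_{K_k}$ and $\kappa_k=D(\rho_k\|\pi_k)$, so that $\kappa_0=0$. We prove $\kappa_k\le k\Delta$ by induction. Pinsker's inequality then gives the theorem.

Assume the claim for $k-1$, and write $\mathcal V=\mathcal V_k$ and $\tau=\mathcal V(\rho_{k-1})$. If $C\ge2C_1+1$, then $\|\rho_{k-1}-\pi_{k-1}\|_1\le(2n)^{-C_1}$. The difference of their Hamiltonians has $\lambda$-norm at most $2nJ$. Lemmas A.4 and A.2 therefore give
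$$\operatorname{tr}\rho_{k-1}E\le e\,(\operatorname{tr}\pi_{k-1}E)^\alpha\qquad(0\le E\le1).\tag{2}$$

*Applying the channel.* The hypothesis gives $\|\mathcal V(\pi_{k-1})-\pi_k\|_1\le2\delta$. Define
$$\omega=(1-\delta)\mathcal V(\pi_{k-1})+\delta\pi_k,\qquad A=\log\omega-\log\pi_k,\qquad M'=M+\log(1/\delta).$$
Both $\omega$ and $\pi_k$ are at least $e^{-M'}$, so $\|A\|\le M'$. Operator monotonicity of the logarithm and data processing give
$$D(\tau\|\omega)\le D(\tau\|\mathcal V(\pi_{k-1}))-\log(1-\delta)\le\kappa_{k-1}+2\delta .$$

Put $E=\mathcal V^\dagger(A^2)/(M'+2)^2$, so that $0\le E\le1$. Since $\mathcal V(\pi_{k-1})\le2\omega$, Lemma A.3 gives $\operatorname{tr}\pi_{k-1}E\le4\delta$. By (2),
$$\operatorname{tr}\tau A\le\sqrt{\operatorname{tr}\tau A^2}\le2(M'+2)\,\delta^{\alpha/2}.$$
We have $D(\tau\|\pi_k)=D(\tau\|\omega)+\operatorname{tr}\tau A$, and $\alpha/2=\lambda/(8J)$. Absorbing the logarithm in $M'$ into the exponent, we obtain
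$$D(\tau\|\pi_k)\le\kappa_{k-1}+O\big(n\,\delta^{\lambda/(10J)}\big).\tag{3}$$

*Refitting.* Let $\rho_k=\rho_K$, and let $H\in\mathcal K_r$ be the truncation of $K_k$. Then $\|H-K_k\|\le nJe^{-\lambda r}$.

Consider $\ell(t)=\mathcal L(K+t(H-K))$ on $[0,1]$. Its second derivative is a Bogoliubov–Kubo–Mori variance, so $\ell''\le\|H-K\|^2\le4n^2J^2$. Convexity of $\mathcal K_r$ gives $\ell(t)\ge\ell(0)-\xi$. Taking $t=\sqrt\xi/(nJ)\le1$ yields
$$\operatorname{tr}[(\tau-\rho_k)(H-K)]=\ell'(0)\ge-3nJ\sqrt\xi .$$
Expanding the definitions gives the identity
$$D(\rho_k\|\pi_k)=D(\tau\|\pi_k)-D(\tau\|\rho_k)-\operatorname{tr}[(\tau-\rho_k)(K_k-K)].$$
Therefore
$$\kappa_k\le D(\tau\|\pi_k)+3nJ\sqrt\xi+2nJe^{-\lambda r}.$$
Together with (3), this gives $\kappa_k\le\kappa_{k-1}+\Delta$ for large enough $C$. ∎

## Appendix B: Implementing thermal checkpoints

### 1. Training, and proof of Corollary 2

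Choose $r=O(\log(2nT/\varepsilon))$, an inverse-polynomial $\xi$, and a large enough $C'$, so that Theorem 1 applies and gives error at most $\varepsilon/2$.

The gradient of $\mathcal L$ with respect to $K_S$ is the marginal $(\tau-\rho_K)_S$. Suppose we have Hermitian estimates $g_S$ of these marginals, accurate to $\zeta$ in trace norm. The form $\sum_S\operatorname{tr}g_SH_S$ is minimized over $\mathcal K_r$ by $H_S=-t_S\operatorname{sign}(g_S)$, where the numbers $t_S\ge0$ solve a linear program.

Use the Frank–Wolfe update $K\leftarrow(1-t)K+tH$. By convexity and the bound on $\ell''$ above, the excess loss $h$ obeys
$$h_{\rm new}\le(1-t)h+O(tnJ\zeta)+2n^2J^2t^2 .$$
Take $t=\xi/(8n^2J^2)$, and let $\zeta$ be a small multiple of $\xi/(nJ)$. Then $h\le\xi$ after polynomially many updates.

Each marginal involves at most $r$ qubits. Pauli tomography therefore supplies all the estimates with polynomially many experiments, and a union bound controls the failure probability. ∎

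### 2. Chains, and proof of Theorem 3

The next lemma combines Araki's expansionals [21] with the Schatten-norm argument of [22].

**Lemma B.1.** *Let $\nu=1$ and $K\in\mathcal K_r$. A density operator in matrix product form within trace norm $\zeta$ of $\rho_K$ can be computed in time $\operatorname{poly}(n,2^r,1/\zeta)$.*

*Proof.* Fix an even integer $p\ge16J/\lambda$ and put $a=1/p$. Let $K^{(j)}$ be the sum of the terms with right endpoint at most $j$, and let $h_j=K^{(j)}-K^{(j-1)}$. Define
$$E_j=e^{-aK^{(j)}}e^{aK^{(j-1)}},\qquad\text{so that}\qquad e^{-aK}=E_n\cdots E_1 .$$

The operators $E_j^{\pm1}$ are time-ordered exponentials of $\mp e^{-tK^{(j-1)}}h_je^{tK^{(j-1)}}$ over $0\le t\le a$. By Lemma A.1, this generator has $\lambda/2$-norm at most $2J$. The weighted norm is submultiplicative, so $\|E_j^{\pm1}\|_{\lambda/2}\le2$. Every nonidentity term in these expansions lives on an interval ending at $j$.

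Let $\tilde E_j$ keep the intervals of length at most $w$. Equivalently, it is $E_j$ computed from the Hamiltonian terms inside $[j-w+1,j]$, so it can be found by exact diagonalization. Write $\tilde E_j=(1+F_j)E_j$. Then $\|F_j\|_{\lambda/4}\le4e^{-\lambda w/4}$. By Lemma A.1, the operator $F_j'=e^{aK^{(j)}}F_je^{-aK^{(j)}}$ has norm at most $8e^{-\lambda w/4}$.

Induction on $j$ gives
$$B:=\tilde E_n\cdots\tilde E_1=e^{-aK}(1+F_n')\cdots(1+F_1').$$
With $w=O(\log(2n/\zeta'))$, it follows that $\|B-e^{-aK}\|_p\le\zeta'\|e^{-aK}\|_p$. Hölder's inequality now shows that the positive operator $\varrho=B^{p/2}(B^\dagger)^{p/2}$ satisfies
$$\|\varrho-e^{-K}\|_1\le\big((1+\zeta')^p-1\big)\operatorname{tr}e^{-K}.$$

Group the sites into blocks of length $w$. Then $B$ is a product with one operator for each pair of adjacent blocks. Hence $\varrho$ is an explicit matrix product operator of bond dimension $2^{O(pw)}$. Take $\zeta'$ to be a small multiple of $\zeta/p$ and normalize. ∎

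For a nearest-neighbor layer, a length-$r$ marginal of $\tau$ is determined by a marginal of $\rho_{k-1}$ of length at most $r+2$. Lemma B.1 thus supplies every gradient needed in training. One last application, to $\rho_T$, proves Theorem 3. ∎

## Appendix C: Proof of Theorem 5

### 1. Specification of Algorithm 2

Set
$$m=2^\nu,\qquad s=(4m+2)d,\qquad \eta=10^{-6}\,\varepsilon\,n^{-5}T^{-2},\qquad\gamma=10n\eta .$$
Tile the lattice by cubes of side $s$, cut off at the boundary. Color the tiles with $m$ colors, according to the parities of their coordinates. A *box* $A$ is a tile thickened by $2md$. For boxes of one color, the sets $A^{+d}$ are disjoint.

In step 2, for each box $A$, search an $\eta/4$-net of depth-$d$ circuits $U_A$ on $A^{+d}$ for one that satisfies
$$\big\|(1-Q_A)\,\tau_{A^{+3d}}\big\|_1\le4\eta,\qquad Q_A=U_A^\dagger|0\rangle\langle0|_AU_A.\tag{4}$$
Let $\mathcal R_A$ be the channel that applies $U_A$, resets $A$ to $|0\rangle$, and applies $U_A^\dagger$. Let $\mathcal R$ apply all these channels, one color at a time. Set $\hat\rho=\mathcal R(|0^n\rangle\langle0^n|)$.

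In step 3, let $\mathcal G$ be the set of sums $G=\sum_iG_i$, where $G_i$ is Hermitian, acts on $\{i\}^{+(s+d)}$, and has norm at most $\gamma$. Minimize over $\mathcal G$ to additive accuracy $n^2\gamma^3$.

The checkpoint $\rho_k$ is Hermitian with trace one, but it need not be positive. The final output is the last circuit $\mathcal R$.

Below, $\psi=W|0^n\rangle\in\mathcal S_d$ and $\Pi=|\psi\rangle\langle\psi|$. For $v\perp\psi$, write
$$\Pi[v]=\Pi+|v\rangle\langle\psi|+|\psi\rangle\langle v|.$$
We use two elementary facts.

**(a)** If $\omega$ is a state with $P(\omega,\psi)\le a$, then $v=(1-\Pi)\omega\psi$ satisfies $\|v\|\le a$ and $\|\omega-\Pi[v]\|_1\le2a^2$. The first bound follows from $\omega\Pi\omega\le\omega$. For the second, the difference consists of two diagonal blocks, each of trace norm at most $a^2$.

**(b)** The operator $\Pi[v]$ is within trace norm $2\|v\|^2$ of a state $\omega$ with $P(\omega,\psi)\le\|v\|$. One may take $\omega$ to be the normalization of $\psi+v$.

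### 2. The rough fit

The reset construction and its light-cone argument are from [9]. The test (4) is chosen to give an error linear in $\eta$ in purified distance.

**Lemma C.1.** *If $\|\tau-\Pi\|_1\le3\eta$, then the search in step 2 succeeds and $P(\hat\rho,\psi)\le\gamma$.*

*Proof.* Take $U_A$ to be the inverse of the part of $W$ in the forward light cone of $A$. Then $Q_A\psi=\psi$, so the norm in (4) is at most $3\eta$. Moving to the net adds at most $\eta$. The search therefore succeeds.

Now let $U_A$ be any circuit satisfying (4). We have $W^\dagger(1-Q_A)\psi=\chi\otimes|0\rangle$ for a vector $\chi$ on $A^{+2d}$. If $\chi\ne0$, the operator $O=W(|0\rangle\langle\chi|\otimes1)W^\dagger/\|\chi\|$ has norm one and acts on $A^{+3d}$. Thus
$$\|(1-Q_A)\psi\|=\langle\psi|O(1-Q_A)|\psi\rangle\le\big\|(1-Q_A)\,\Pi_{A^{+3d}}\big\|_1\le7\eta,$$
where $\Pi_{A^{+3d}}$ is the marginal of $\psi$.

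Since $Q_A$ is a Kraus operator of $\mathcal R_A$, we have $\langle\psi|\mathcal R_A(\Pi)|\psi\rangle\ge1-98\eta^2$. Hence $P(\mathcal R_A(\Pi),\psi)\le10\eta$. There are at most $n$ boxes, so $P(\mathcal R(\Pi),\psi)\le\gamma$.

It remains to show that the output of $\mathcal R$ does not depend on its input. Let $A^{(j)}$ be the union of the boxes of color $j$. In the Heisenberg picture, that color maps an operator supported on $X$ to one supported on $(X^{+d}\setminus A^{(j)})^{+d}$. A site that remains in the support after all $m$ colors is therefore within $2md$ of the complement of every $A^{(j)}$. This is impossible for the color of its own tile. So $\mathcal R^\dagger$ maps every operator to a scalar, and $\hat\rho=\mathcal R(\Pi)$. ∎

### 3. The error of the rough fit is local

**Lemma C.2.** *In the setting of Lemma C.1, let $w=(1-\Pi)\hat\rho\psi$. Some $G^*\in\mathcal G$ satisfies $G^*\psi\perp\psi$ and $\|w+G^*\psi\|\le n\gamma^2$.*

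*Proof.* Conjugate by $W^\dagger$, so that $\psi=|0^n\rangle$. In this frame $\hat\rho$ is prepared from a product state by $(2m+1)d$ unitary layers and single-site resets. Sites at distance greater than $s$ are therefore independent. Each site reads 1 with probability at most $\gamma^2$.

Let $F$ project onto the strings that have two ones at distance greater than $s$. By independence and a union bound,
$$\|Fw\|^2\le\operatorname{tr}F\hat\rho\le n^2\gamma^4 .$$

Split $(1-F)w=\sum_iw_i$ according to the position $i$ of the first 1 in the string. Then $w_i=\chi_i\otimes|0\rangle$, where $\chi_i$ lives on $\{i\}^{+s}$, is orthogonal to the zero string, and has norm at most $\gamma$. Put
$$G_i^*=-|\chi_i\rangle\langle0|-|0\rangle\langle\chi_i| .$$
Then $\|G_i^*\|\le\gamma$ and $G^*\psi=-(1-F)w$. Undoing the conjugation enlarges each support by $d$, so $G^*\in\mathcal G$. ∎

### 4. The natural gradient step

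**Lemma C.3.** *In the setting of Lemma C.1, suppose also that $\|\tau-\Pi[v]\|_1\le18n\gamma^2$ for some $v\perp\psi$. Then the new checkpoint $\rho'$ satisfies $\|\rho'-\Pi[v']\|_1\le14n\gamma^2$ for some $v'\perp\psi$ with*
$$\|v'\|\le\|v\|+10n\gamma^{3/2}.$$

*Proof.* For $G\in\mathcal G$, put $g=(1-\Pi)G\psi$. Then $\|G\|\le n\gamma$ and $\operatorname{Var}_\psi(G)=\|g\|^2$. Lemma C.1 and fact (a) give $\|\hat\rho-\Pi\|_1\le2\gamma$ and $\|\hat\rho-\Pi[w]\|_1\le2\gamma^2$. With $u=v-w$, it follows that
$$\big|\operatorname{Var}_{\hat\rho}(G)-\|g\|^2\big|\le6n^2\gamma^3,\qquad\big|\operatorname{tr}[(\tau-\hat\rho)G]-2\operatorname{Re}\langle u|g\rangle\big|\le20n^2\gamma^3 .$$
The objective in step 3 therefore equals $\|g-u\|^2-\|u\|^2$ up to an error of $26n^2\gamma^3$.

Let $g_0$ be the point nearest to $u$ in the compact convex set $\{(1-\Pi)G\psi:G\in\mathcal G\}$. For the $G$ chosen by the algorithm, convexity gives
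$$\|g-g_0\|^2\le\|g-u\|^2-\|g_0-u\|^2\le53n^2\gamma^3 .$$
The same set contains $G^*\psi$, and projection onto a convex set does not increase distances. Hence
$$\|g_0-G^*\psi\|\le\|u-G^*\psi\|\le\|v\|+n\gamma^2 .$$
Put $v'=w+g$. By the last two displays and Lemma C.2,
$$\|v'\|\le\|v\|+8n\gamma^{3/2}+2n\gamma^2\le\|v\|+10n\gamma^{3/2}.$$

Finally, with $G_c=G-\operatorname{tr}\hat\rho G$, we have
$$\rho'-\Pi[v']=(\hat\rho-\Pi[w])+\{G_c,\hat\rho-\Pi\}+2\operatorname{tr}[(\Pi-\hat\rho)G]\,\Pi .$$
The three terms have trace norms at most $2\gamma^2$, $8n\gamma^2$ and $4n\gamma^2$. ∎

### 5. The recursion

Let $\psi_k\in\mathcal S_d$ be within $\delta$ of $\sigma_k$, with $\psi_0=|0^n\rangle$. Put
$$a_k=k\big(\sqrt\delta+10n\gamma^{3/2}\big).$$
Our choices of $\delta$ and $\eta$ ensure that $a_T\le\eta$ and $16n\gamma^2\le\eta$.

We claim that each $\rho_k$ is within trace norm $16n\gamma^2$ of a state $\omega_k$ with $P(\omega_k,\psi_k)\le a_k$. This holds for $k=0$. Assume it for $k-1$, and take $\psi=\psi_k$.

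The states $\mathcal V_k(\psi_{k-1})$ and $\psi_k$ are within trace norm $2\delta$, so their purified distance is at most $\sqrt\delta$. Therefore
$$P(\mathcal V_k(\omega_{k-1}),\psi_k)\le a_{k-1}+\sqrt\delta\le\eta .$$
The operator $\tau$ is within $16n\gamma^2$ of $\mathcal V_k(\omega_{k-1})$. Hence $\|\tau-\Pi\|_1\le3\eta$. By fact (a), there is also a vector $v$ with
$$\|\tau-\Pi[v]\|_1\le18n\gamma^2,\qquad\|v\|\le a_{k-1}+\sqrt\delta .$$
Lemma C.3 and fact (b) now give the claim for $k$.

At the last step, Lemma C.1 gives $\|\hat\rho-\sigma_T\|_1\le2\gamma+\delta\le\varepsilon$. The circuit $\mathcal R$ has $2md$ unitary layers and $m$ reset layers, as stated.

It remains to bound the running time. A checkpoint is specified by the circuits $U_A$ and the terms $G_i$, so its size does not grow with $k$. Every marginal and covariance that the algorithm uses is a sum of polynomially many terms, each computed inside light cones containing $O(d^\nu)$ qubits. Each net has $(2d/\eta)^{O(d^{\nu+1})}$ elements. Step 3 minimizes a convex quadratic function of $n2^{O(d^\nu)}$ variables over a product of operator-norm balls, to inverse-polynomial accuracy. The total time is thus $(2ndT/\varepsilon)^{O(d^{\nu+1})}$. Observables on $O(1)$ qubits are evaluated from their light cones in $\mathcal R$. ∎
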